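# Capturing Polynomial-Time Ownership over Finite Scalars with Pure Functions & Fractional Permissions

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers based on implicit dynamic frames describe ownership with recursive predicates, unfolding expressions and pure functions. Gradual verifiers add the imprecise formula `?`. We determine what these specifications can express. When scalar types are finite, as in C0, three classes of assertions about whole permissions coincide:

- those checked by a deterministic polynomial-time procedure that owns exactly the fields it reads;
- those defined by imprecise formulas without fractions;
- those defined by framed precise formulas that may halve and add permission amounts.

Hence every such imprecise formula has a precise equivalent, and a predicate can own an arbitrary graph without quantifiers or ghost state. With unbounded integers, the same holds with "computable" in place of "polynomial-time".

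We also prove two lower bounds for precise formulas that are framed from left to right and use no ghost state. Owning every DAG requires arbitrarily small fractions, whatever functions and arithmetic are available. With finite scalars, owning every graph requires mutual recursion between predicates and pure functions. The results concern what can be specified; we do not prove any verifier complete.

## 1 Introduction

In implicit dynamic frames (IDF) [2], a specification may read a field only if it also owns that field. Unbounded structures are owned through recursive predicates. An *unfolding expression* looks inside a predicate instance, and a *pure function* computes with whatever its precondition owns. Gradual verification [5, 6] adds the formula `?`, which stands for ownership that the developer has not yet written down. Torek et al. [1] recently gave a joint semantics to these constructs in Gradual Viper.

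Gradual verification is meant to let a developer replace each `?` by a precise formula over time. Figure 1 shows why it is unclear that a replacement exists. The function `walk` terminates on every DAG and reads each reachable node. The usual tree predicate is too strong a precondition, because it fails whenever two paths lead to the same node.

```
function walk(x: Ref): Bool
  requires ?
  { x == null || (walk(x.l) && walk(x.r)) }
```

*Figure 1. A pure function whose footprint is an arbitrary DAG.*

The standard remedy is quantified permissions over a set of nodes [4]. Torek et al. name them as the future extension that would admit graphs, and list fractional permissions [7] as another feature awaiting formalization. We show that, as far as expressive power goes, fractions are the decisive addition.

This paper makes the following contributions:

- **An exact characterization.** With finite scalars, framed precise formulas with fractions, imprecise formulas without fractions, and polynomial-time readers of the heap define the same assertions about whole permissions (Theorem 1). With unbounded integers, computable readers take their place (Theorem 3).
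- **Elimination of imprecision.** With finite scalars, every fraction-free function with an imprecise precondition can be replaced by a framed function whose precise precondition owns exactly its footprint (Corollary 2).
- **Necessity of small fractions.** No framed precise formula without ghost state owns every DAG if its permission amounts are bounded below (Theorem 4). In particular, unfolding expressions and pure functions alone cannot replace the `?` in Figure 1.
- **Necessity of mutual recursion.** With finite scalars and no ghost state, a framed precise formula can own every graph only if its predicates and functions depend on each other (Theorem 5).

Torek et al. identify the mutual dependence of expressions and formulas as a complication for their soundness proof. Our results show that recursion through this dependence is also a source of expressive power.

## 2 Viper Semantics

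### 2.1 Ownership & Predicates in Viper

We use a core of the Viper specification language [3]. Appendices A and B give its grammar and semantics.

A *heap* H is a finite set of objects, each with the same finite list of fields. A *cell* is a pair (o, f) of an object and a field. It holds a scalar, an object or `null`. Scalar types are finite unless we say otherwise.

The atom `acc(e.f, π)` *claims* the amount π of a cell. Amounts are built from 1 and permission parameters by halving and addition. They can be passed as arguments but cannot be tested. A formula is *fraction-free* if every amount in it and in its declarations is 1, as in [1].

The *check* of a formula processes its atoms from left to right, expanding predicate instances depth first. It succeeds if it terminates and all Boolean atoms are true. Its *demand* gives, for each cell, the sum of the amounts claimed.

For a mask α from cells to [0,1] and an environment ρ, we write ⟨H, α, ρ⟩ ⊨ φ if the check succeeds with demand at most α. The formula *holds* if it is satisfied by the mask that is 1 everywhere.

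**Definition 1.** A precise formula is *framed* if the following are true in the check of every instance that holds, whether of the formula, of one of its predicates or of a function precondition.

- **(F1)** Each expression reads only cells demanded by the atoms to its left in the same body.
- **(F2)** Each function call written in a body satisfies its precondition, and reads only cells that the precondition demands.

Viper's well-formedness check is designed to ensure these conditions. Self-framing as defined in [1] is more liberal, since it allows a cell to be read before it is claimed. Our lower bounds assume Definition 1.

### 2.2 Representation

An *assertion* is a set of triples ⟨H, α, ρ⟩. It is *whole* if membership is unchanged when α is rounded down to 0 or 1 at every cell. These are the assertions that make sense in the permission model of [1]. A formula may use fractions internally and still define a whole assertion.

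To describe assertions independently of any specification language, we use the following notions.

- A *transcript* is a sequence of values that begins with the values x̄ of the free variables.
- Its *pattern* replaces each object by the position of its first occurrence. Scalars and `null` are kept.
- A *reader* is a function R from patterns to `accept`, `reject` or a *request* (j, f), where j is a position and f is a field.

The run of R starts with the transcript x̄. On request (j, f), it takes the value o at position j and appends the contents of the cell (o, f). The request counts as `reject` if o is not an object or the cell was requested before. We assume that R itself answers `reject` in those cases, which it can detect by recomputing its earlier answers.

**Definition 2.** R *defines* the assertion that its run accepts and α is 1 on every requested cell. It is a *polynomial-time reader* if R is computable in time polynomial in the length of the pattern.

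A reader has unrestricted working memory. It can, for example, keep a visited set, and it can never read more than the heap contains. The model does require a sequential order of reads. An assertion with three possible footprints that overlap pairwise but share no common cell, in the style of Berry's example [23], has no reader, because no first request is safe.

### 2.3 Owning the Footprint of a Reader in Viper

A predicate has no visited set. It receives finitely many arguments, and it cannot see what its caller owns. To decide whether a pointer leads to a new node, it must claim all earlier nodes again. Fractions allow this, but the repeated claims must add up to exactly 1.

Suppose a reader requests the cells c₁, …, cₘ. We define a predicate `Pre(cᵢ, p)` that owns the amount p of each of c₁, …, cᵢ. We also define a pure function `next(cᵢ, p)`, with that precondition, which returns the reader's next answer.

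The predicate works in rounds. It maintains two amounts t and r, such that *every* cell found so far has had t claimed and still needs r. One round does the following:

1. Claim r/2 of all known cells, using `Pre`.
2. Call `next` to find a new cell.
3. Claim t + r/2 of the new cell, which brings it level with the others.

Consider a list of three nodes whose last node points back to the second, and a reader that follows the list until a node repeats. We start with t = r = 1/2 and no known cells. The first round finds c₁ and claims 3/4 of it.

> claimed = (3/4, 0, 0), t = 3/4, r = 1/4

The second round claims `Pre(c₁, 1/8)`. This frames the call to `next`, which returns c₂.

> claimed = (7/8, 7/8, 0), t = 7/8, r = 1/8

The third round does the same for c₃.

> claimed = (15/16, 15/16, 15/16), t = 15/16, r = 1/16

The fourth round claims `Pre(c₃, 1/32)`. Now `next` can see all three cells, notices the repetition and returns `accept`. A second copy of `Pre(c₃, 1/32)` supplies the remainder.

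> claimed = (1, 1, 1)

`Pre(cᵢ, p)` is itself defined by running these rounds until `next` returns cᵢ. It uses only shorter prefixes, so the recursion is well founded and needs no counter.

Figure 2 gives the definitions. An *item* is a cell, a verdict (`accept` or `reject`) or the start marker ⊥. If s is the cell (o, f), then `own(s, π)` is `acc(o.f, π)` and `val(s)` is `o.f`. On other items they are `true` and a fixed constant. The result `none` is reserved. The variables x̄ are passed to every declaration and are omitted.

```
-- s abbreviates next(z, r/2)

predicate Pre(y, p) =
  if y == ⊥ then true else Go(⊥, y, p/2, p/2)

predicate Go(z, y, t, r) =
  Pre(z, r/2) *
  if s == y              then Pre(z, r/2) * own(s, t + r)
  else if s is a verdict then false
  else own(s, t + r/2) * Go(s, y, t + r/2, r/2)

function look(y, p, u) requires Pre(y, p) =
  if y == ⊥ then none
  else unfolding Pre(y, p) in scan(⊥, y, p/2, p/2, u)

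function scan(z, y, t, r, u) requires Go(z, y, t, r) =
  unfolding Go(z, y, t, r) in
    if s == y then (if u == y then (z, val(s)) else look(z, r/2, u))
    else if s is a verdict then none
    else scan(s, y, t + r/2, r/2, u)

function next(y, p) requires Pre(y, p) = ...   -- Lemma 2
```

*Figure 2. The formula `Pre(accept, 1)` defines the assertion of the reader. Only `next` depends on the reader.*

The function `look` returns the predecessor and the contents of a known cell. It is the only means by which `next` accesses the heap.

Every field read and every precondition in Figure 2 matches an atom that is available on that branch, either directly or through the enclosing unfolding. The definitions therefore respect the isorecursive discipline of verifiers with snapshots [3, 9]. We have not run them through a tool.

## 3 Gradual Viper Semantics

### 3.1 Representation

An *imprecise formula* has the form `? * φ`. Its predicate bodies and function preconditions may be imprecise too. We consider only fraction-free imprecise formulas.

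Following the exact footprints of [1], `? * φ` demands full permission to every cell that the check of φ claims or reads. This includes cells read inside function bodies. For example, `? * walk(x)` holds when no cycle is reachable from `x` through `l` and `r`, and it demands both fields of every node so reachable.

### 3.2 Correspondence

Two formulas are *equivalent* if the same triples ⟨H, α, ρ⟩ satisfy them. Equivalent formulas pass and fail the same run-time assertions.

This notion does not cover the transfer of permissions at a method call, where an imprecise precondition may take more than it demands [6]. Its precise equivalent takes only the demand.

## 4 Expressiveness

We state the theorems here and prove them in Appendix C. The lower bounds use the following notions, and assume that objects have at least two reference fields, `l` and `r`.

- A formula φ(x), whose only free variable is x, *covers* a class of heaps if, for every heap in the class and every object x, it holds and demands a positive amount of some cell of each object reachable from x.
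- Treat the top-level formula and each function precondition as predicates. A formula is *stratified* if its predicates can be ranked so that each body mentions only predicates of at most its own rank, and calls only functions whose preconditions have lower rank. Every formula without functions is stratified.

**Theorem 1 (Capture).** *Let scalar types be finite. For a whole assertion A, the following are equivalent.*

- *(a) A is defined by a polynomial-time reader.*
- *(b) A is defined by a fraction-free imprecise formula.*
- *(c) A is defined by a framed precise formula.*

*The translations are effective when readers are given with their time bounds. In (c), the functions can be chosen to terminate whenever their preconditions hold.*

**Corollary 2.** *Let scalar types be finite.*

1. *Let P be a polynomial-time property of rooted heaps that is invariant under isomorphism. Some framed precise formula holds exactly when the part of the heap reachable from x satisfies P, and then demands full permission to exactly that part.*
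2. *Let g be a fraction-free pure function with an imprecise precondition. Some framed precise formula φ is equivalent to `? * g(x̄) == g(x̄)`. Some terminating function, framed by the precondition φ, returns the same value as g.*

**Theorem 3 (Unbounded integers).** *Allow integer scalars with addition, subtraction and comparison. Then (b) and (c) are each equivalent to definability by a partial computable reader. The formula in (c) can be chosen without functions or unfolding expressions.*

**Theorem 4 (Small fractions are necessary).** *Let scalars be finite or unbounded. If a framed precise formula covers the acyclic heaps, then its checks on those heaps claim arbitrarily small amounts. In particular, no framed fraction-free precise formula covers them.*

**Theorem 5 (Mutual recursion is necessary).** *Let scalar types be finite. No framed stratified precise formula covers all heaps, even with fractions.*

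Theorem 3 shows that finiteness cannot be dropped from Theorem 5.

The proof of Theorem 1 has three lemmas. The first checks any formula in polynomial time by tabulation, which matters because Figure 2 unfolds into exponentially many atoms. The second implements `next`. The third verifies Figure 2 by a simultaneous induction over predicates and functions.

For Theorem 4, we grow a tree against the check until many leaves have been claimed by instances that cannot see each other's leaves, and then merge those leaves. For Theorem 5, we run the check on Cayley graphs of finite quotients of a torsion group, where every terminating recursion has bounded depth.

## 5 Related Work

Our language and footprints follow Torek et al. [1] and Zimmerman et al. [6]. We use neither their symbolic rules nor their soundness theorems. Parkinson and Summers [10] relate IDF to separation logic, and Jost and Summers [11] translate a class of VeriFast predicates into predicates with pure functions. We know of no earlier exact characterization of the assertions definable with these constructs.

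Fractional permissions are due to Boyland [7]. Bornat et al. [8] observed that a tree predicate with fractional amounts can also describe a DAG. In that case the amount held at a node depends on the number of paths to it. Figure 2 obtains exactly one full permission per cell, on cyclic heaps as well. Quantified permissions [4] remain far more convenient for proofs about graphs.

That read-only recursive programs compute exactly the polynomial-time properties of ordered inputs goes back to Cook [14], Gurevich [15] and Jones [16]. Lemma 2 is the standard tableau argument. Tiuryn and Urzyczyn [17] use recursive programs to enumerate the elements generated by an input. The equivalence of (a) and (b) is thus close to classical results. The new content of Theorem 1 is (c), where ownership must be acquired before each read and accounted for exactly.

Groups with elements of small order have been used to trap pointer programs by Cook and Rackoff [18], Stolboushkin and Taitslin [19], and Salo and Törmä [20]. Lemma 4 adapts their idea to branching recursion. The argument for Theorem 4 is related to the problem of unboundedly many cutpoints in shape analysis [22].

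For separation logic, Brotherston et al. [12] determine the complexity of checking inductive predicates and identify a polynomial-time fragment. Iosif and Zuleger [13] compare such predicates with second-order logics. Recent completeness results [24, 25] concern proof procedures for given specifications.

## 6 Future Work

We have shown that precise specifications exist. Verifying an update against Figure 2 would require lemmas that take the predicate apart and rebuild it, and we have not developed those.

Theorem 4 shows that the fraction-free precise language is strictly weaker, but does not characterize it. It also remains open here whether, with finite scalars, a predicate can own every graph using an unfolding of polynomial size.

## 7 Conclusion

With finite scalars, framed predicates, pure functions and fractions define exactly the whole assertions that a polynomial-time reader can check. These are also exactly the assertions that fraction-free imprecise formulas define. Without ghost state, owning general graphs needs both arbitrarily small fractions and mutual recursion between predicates and functions.

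## A Grammar

```
decl ::= predicate P(x̄) = ψ  |  function g(x̄) requires ψ = e
ψ    ::= φ  |  ? * φ
φ    ::= e  |  acc(e.f, π)  |  P(ā)  |  φ * φ  |  if e then φ else φ
e    ::= literal  |  x  |  e.f  |  e ⊕ e  |  !e  |  e && e  |  e || e
      |  if e then e else e  |  g(ā)  |  unfolding P(ā) in e
π    ::= 1  |  permission parameter  |  π/2  |  π + π
a    ::= e  |  π
```

Programs are well typed. The only reference literal is `null`, and the only operator on references is `==`. We write `?` for `? * true`. Postconditions are omitted, since they do not affect values.

A formula comes with finitely many declarations and has no free permission variables. It is *precise* if `?` occurs neither in it nor in its declarations.

We use tuples and finite tags as abbreviations. A function returning a tuple stands for one function per component. An item is a reference together with a tag, and `own` and `val` are conditionals on that tag.

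## B Run-time Semantics

Expressions are evaluated from left to right, by value. Conditionals and Boolean connectives short-circuit. A call evaluates the function body, and `unfolding P(ā) in e` evaluates e, as in [1]. Dereferencing `null` fails.

The demand D is the least partial function satisfying the following clauses.

| Formula | Demand |
|---|---|
| e | zero, provided e evaluates to true |
| `acc(e.f, π)` | π at (o, f), provided e evaluates to an object o |
| φ₁ * φ₂ | D(φ₁) + D(φ₂) |
| conditional | the demand of the selected branch |
| P(ā) | the demand of the body at the values of ā |
| ? * φ | 1 at every cell claimed or read while checking φ, provided D(φ) ≤ 1 |

Under `?`, as in the framing rules of [1], the check also verifies that each unfolded instance and the precondition of each call hold. The cells claimed or read by these side checks count as read.

## C Proofs

### C.1 Tabulation

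**Lemma 1.** *With finite scalars, (b) implies (a) and (c) implies (a).*

*Proof.* A *job* is a predicate body, precondition or function body, together with values for its non-permission parameters. Control flow never depends on amounts, so a job always behaves in the same way on a given heap.

Run the check, storing the result of each finished job. If a job is requested while it is still pending, the check diverges, and we reject. We also reject on any failure.

While ℓ values have been seen, there are O((ℓ+1)ᶜ) jobs, for a constant c. Each job takes boundedly many steps and requests boundedly many other jobs. It remains to bound the size of the stored results.

**Case 1.** The formula is imprecise and fraction-free. A result consists of a value and sets of claimed and read cells. It has polynomial size.

**Case 2.** The formula is precise. Store the demand of a job as a map from cells to affine forms in its permission parameters. Each form is a sum of boundedly many earlier forms, with fixed permission terms substituted, and fixed permission terms. The coefficients are dyadic. Their integer and fractional parts grow by O(1) bits per level of the acyclic dependency order on jobs, so they have polynomial length.

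If the check succeeds with demand at most 1, read all demanded cells that have not yet been read, and accept. Otherwise reject.

On acceptance, the cells read are exactly the cells demanded. In Case 1 this follows from the definition of `?`, and in Case 2 from (F1). Since the assertion is whole, the demand rounded down also satisfies it, so the demand is 1 on all these cells.

Finally, we turn this algorithm into a reader. Given a pattern, simulate the algorithm, answering its first-time reads with successive entries of the pattern. Output its verdict, or the first read for which no entry remains. This takes polynomial time. ∎

### C.2 Pure Functions

Fix a reader R, a heap H and values x̄. Let c₁, …, cₘ be the requested cells, let c₀ = ⊥, and let cₘ₊₁ be the verdict. These items are distinct. For 0 ≤ i ≤ m+1, let Cᵢ be the set of cells among c₀, …, cᵢ, and let Tᵢ be the transcript after reading them.

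Say that `look` is *correct at i* if, for every p:

- `look(cᵢ, p, cⱼ)` returns (cⱼ₋₁, `val(cⱼ)`) for 1 ≤ j ≤ i;
- it returns `none` on every other item;
- it reads only cells in Cᵢ.

**Lemma 2.** *Let F be a polynomial-time function that maps a pattern to a finite tag and, optionally, a position. There is a pure function F̂(y, p), with precondition `Pre(y, p)`, that accesses the heap only through `look(y, p, ·)` and has the following property. If `look` is correct at i, then F̂(cᵢ, p) terminates and returns F of the pattern of Tᵢ, with the position replaced by the value at that position.*

*Proof.* All auxiliary functions take y and p and have the precondition `Pre(y, p)`.

Let n = min(i, m). The function `look` provides the predecessor operation on c₀ < … < cₙ. The maximum cₙ is y, or the predecessor of y if y is a verdict. Successors are found by descending from the maximum.

Choose a constant K ≥ 2 that is at least the number of variables x̄. Order U = {c₀, …, cₙ} × {0, …, K−1} lexicographically. Tuples of d elements of U then represent the numbers below |U|ᵈ, with equality, increment and decrement. Each auxiliary function first uses `look` to test that its counters lie in U, and returns a default value if they do not.

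Represent the positions of x̄ by pairs (c₀, j), and the position of the contents of cⱼ by (cⱼ, 0). Encode the pattern by a word indexed by U². The letter at (u, v) records:

- whether u is a position;
- which scalar u holds, if any, or whether it holds `null`;
- whether u and v hold the same object.

Each letter is computed with `look` and `==`.

For a large enough constant d, a one-tape Turing machine computes F from this word in fewer than |U|ᵈ − 1 steps. We arrange that it halts with the tag in its state and its head on the square whose number is the rank in U of the output position.

Let `tab(τ, ξ)` be the symbol in square ξ at time τ, together with the machine state if the head is there. It has finitely many possible values. At τ = 0 it is given by the input word. For τ > 0 it is a fixed function of `tab` at time τ−1 and squares ξ−1, ξ and ξ+1, with blanks outside the range. This is a pure function whose recursion decreases τ. Scanning the last row gives the output. ∎

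Define `next` from R̂ by turning a request (j, f) into the cell formed from the value at position j and the field f.

### C.3 Predicates

**Lemma 3.** *For 0 ≤ i ≤ m+1 and every amount p:*

1. *The check of `Pre(cᵢ, p)` succeeds, with demand p on Cᵢ and zero elsewhere.*
2. *`look` is correct at i.*
3. *`next(cᵢ, p)` reads only Cᵢ. It returns cᵢ₊₁ if i ≤ m, and cₘ₊₁ if i = m+1.*

*For any other item y, the check of `Pre(y, p)` fails.*

*Proof.* We use strong induction on i. Part 3 follows from part 2 by Lemma 2. For i = 0, parts 1 and 2 are immediate, so let i ≥ 1.

We claim that for j < i, the check of `Go(cⱼ, cᵢ, t, r)` succeeds with demand r on Cⱼ, demand t + r on Cᵢ ∖ Cⱼ, and zero elsewhere. We argue by downward induction on j. By the outer hypothesis, the first atom demands r/2 on Cⱼ, and s = cⱼ₊₁.

**Case 1.** j + 1 = i. The second copy of `Pre` brings Cⱼ up to r. If cᵢ is a cell, `own` claims t + r of it. Otherwise Cᵢ = Cⱼ.

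**Case 2.** j + 1 < i. Then s is a cell different from cᵢ. The atom `own` claims t + r/2 of s. The recursive instance demands r/2 on Cⱼ₊₁, and (t + r/2) + r/2 on the rest of Cᵢ. The totals are r on Cⱼ and t + r on all the other cells of Cᵢ.

Taking j = 0 and t = r = p/2 proves part 1.

For part 2, the call `look(cᵢ, p, u)` runs `scan` with z = c₀, …, cᵢ₋₁ in turn, by part 3 at smaller indices. At the last of these it returns (cᵢ₋₁, `val(cᵢ)`) if u = cᵢ. Otherwise it calls `look` at cᵢ₋₁, which is correct by induction. All reads lie in Cᵢ.

Finally, if y is none of the cᵢ, then `Go` advances until s is the verdict, and reaches `false`. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to derive (b) and (c) from (a).

For (c), Lemma 3 shows that `Pre(accept, 1)` succeeds exactly when the reader accepts. Its demand is then 1 on exactly the requested cells.

If an instance `Go(z, y, t, r)` holds, its first atom holds, so z = cⱼ for some j. The only expressions in its body that read the heap are the calls `next(z, r/2)`. Their precondition is that first atom, and they read only Cⱼ, which it demands. This proves (F1) and (F2).

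When their preconditions hold, `look` and the functions of Lemma 2 terminate by Lemma 3. The function `scan` terminates because z advances along the run.

For (b), take the functions of Figure 2 and Lemma 2. Delete their unfoldings and permission parameters, and replace their preconditions by `?`. This changes neither their values nor their reads. Add the function

```
function run(z) requires ? =
  if next(z) is a verdict then next(z) == accept
  else val(next(z)) == val(next(z)) && run(next(z))
```

The call `run(⊥)` reads exactly c₁, …, cₘ and returns whether the reader accepts. So `? * run(⊥)` defines the assertion. All the constructions are effective. ∎

**Proof of Corollary 2.** For part 1, apply Theorem 1 to the reader that requests all reachable cells in breadth-first order and then tests P.

For part 2, apply Theorem 1 to `? * g(x̄) == g(x̄)`. The algorithm of Lemma 1 also computes the value of g from the final pattern, as a scalar, `null` or a position. Lemma 2 at y = `accept` turns this computation into the required function. ∎

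### C.4 Unbounded Integers

**Proof of Theorem 3.** The algorithm of Lemma 1, without its time bound, gives a partial computable reader. Conversely, let R be such a reader.

Tail-recursive predicates implement while-programs over finitely many integer, reference and permission variables. They can therefore simulate counter machines and compute every partial computable function on integers. Loops that halve and add can build any positive dyadic amount coded in integers. A field read is implemented by a body `acc(v.f, π) * P(…, v.f, …)`, which satisfies (F1).

Our program keeps three things coded as integers: the current pattern, the requests so far, and the total amount claimed of each requested cell.

To recover the object at a position, it starts from one of x̄ and rereads the chain of requested cells that produced that position. To serve a request, it recovers the object and reads the field. If the result is an object, it recovers each earlier object in turn and compares them, which determines the new pattern.

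The s-th field read of the whole computation claims 2⁻ˢ, for s = 1, 2, …. The reads therefore claim less than 1 of each cell in total.

If R rejects, the program ends in `false`. If R accepts, then for j = m, …, 1 the program recovers the object of cⱼ and claims the positive amount that brings cⱼ to exactly 1. Recovering this object rereads only cells with smaller indices, so finished cells are not claimed again. This proves (c).

For (b), delete the `acc` atoms and the permission variables, and put `?` in front of the formula and of every body. The cells read are exactly c₁, …, cₘ. ∎

### C.5 Small Fractions

**Proof of Theorem 4.** Suppose that φ(x) covers the acyclic heaps and that every amount it claims on them is at least ε > 0. Let k bound the number of reference parameters of a predicate.

*Step 1: an infinite check.* We build a tree while running the check. A node is *open* if none of its cells has been claimed or read. Initially there is one open node, x. When the check first touches an open node, we fix its fields as follows:

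- if it is the only open node, `l` and `r` point to two new open nodes;
- otherwise it becomes a leaf.

All other fields hold `null` or a fixed scalar. At least one node is always open.

Suppose only finitely many nodes were ever touched. Making the remaining open nodes leaves would give a finite tree with a reachable node that the check never touches. This contradicts coverage. So infinitely many nodes are touched, and every second one is a leaf.

Each finite part of this process is also part of a successful check on a finite tree. Hence (F1) applies throughout, every touched node has a claimed cell, and each cell is claimed at most 1/ε times. Each expression reads only the finitely many cells claimed before it. It therefore evaluates as on a single finite tree, and terminates.

*Step 2: epochs.* Bodies are finite and the check is infinite. So there is a chain of instances I₀ = φ, I₁, I₂, … that are entered and never finished, where Iⱼ₊₁ is an atom of the body of Iⱼ.

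Call the part of the check between entering Iⱼ and entering Iⱼ₊₁ *epoch j*. Let Vⱼ be the finite set of objects that are arguments of Iⱼ or contents of cells claimed in epoch j. By (F1), every cell read in epoch j was claimed in epoch j. So every object handled in that epoch lies in Vⱼ, including the arguments of Iⱼ₊₁.

A leaf u is stored in only one cell, which is claimed finitely often. For all large j, therefore, u ∈ Vⱼ₊₁ implies that u is an argument of Iⱼ₊₁, and hence that u ∈ Vⱼ. It follows that u either lies in only finitely many Vⱼ, or is an argument of every sufficiently late Iⱼ. At most k leaves are of the second kind.

*Step 3: merging.* For some field f, infinitely many leaves of the first kind have their f-cell claimed. Each Vⱼ is finite, so we can choose such leaves u₁, …, u_N one at a time, with N > 1/ε, so that no Vⱼ contains two of them.

Stop the check after all N cells have been claimed, and make the open nodes leaves. Then merge u₁, …, u_N into one leaf. The result is a finite acyclic heap.

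Merging commutes with field reads, because the leaves have identical contents. It is injective on each Vⱼ, so it changes the outcome of no equality test made so far. The check on the merged heap therefore takes the same steps, and claims at least Nε > 1 of one cell. Thus φ does not hold on this heap, a contradiction. ∎

### C.6 Mutual Recursion

We use the following result of Gupta and Sidki [21]: *there is an infinite, residually finite group G, generated by two elements a and b, in which every element has finite order.*

Choose finite quotients Gₙ such that G → Gₙ is injective on the ball of radius n. Then |Gₙ| → ∞. Regard Gₙ as a heap with `o.l` = oa and `o.r` = ob. All other fields hold `null` or a fixed scalar. Every object is reachable from every other.

A *local system* has finitely many names and finitely many moves.

- A *configuration* is a name with a tuple of at most k objects u₁, u₂, …, whose length is fixed by the name.
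- A *move* has a source name, a guard and a target name. The guard is a Boolean combination of equations uᵢw = uⱼw′, with w, w′ ∈ G.
- When the guard is true, the move leads to the target name with a new tuple. Each new entry is uᵢw for some i and w fixed by the move.

A configuration is *terminating* if no infinite sequence of moves starts from it.

**Lemma 4.** *For every local system there is a number B such that, for n ≥ B, no terminating configuration on Gₙ admits more than B consecutive moves.*

*Proof.* Let 𝔾 consist of k disjoint copies of G, with G acting on the right. Call a configuration *loop-free* if no sequence of moves from it visits the same configuration twice. Terminating configurations are loop-free, and so are all successors of loop-free configurations.

*Limits.* Consider a sequence of configurations, either all on 𝔾, or on quotients Gₙ with n → ∞. Pass to a subsequence on which the name is constant and each of the countably many equations uᵢw = uⱼ is eventually true or eventually false.

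For given i and j, at most one w makes the equation eventually true, since distinct elements of G are eventually distinct in Gₙ. The existence of such a w is an equivalence relation on indices. Place each class in its own copy of G, at the relative positions given by these elements. The result is a configuration on 𝔾 that satisfies exactly the eventually true equations. We call it a *limit*.

Whether a given finite sequence of moves is enabled, and whether it repeats a configuration, depend on finitely many equations. So a limit of loop-free configurations is loop-free.

*No loop-free configuration on 𝔾 has an infinite run.* Suppose one does. Along a run, the number of occupied copies never increases. Among all infinite runs from loop-free configurations on which this number is constant, choose one where the number is largest, say m. Let d ≥ 1 bound the word lengths of the elements used to form new tuples.

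**Case 1.** Distances between entries in the same copy are bounded along the run. Left multiplications on the copies and permutations of the copies form a group Γ of symmetries of 𝔾. These symmetries commute with the moves. Every θ ∈ Γ has finite order, because its k!-th power lies in Gᵏ.

The run meets only finitely many orbits of Γ. So some nonempty sequence of moves leads from a configuration J of the run to θJ, for some θ ∈ Γ. Repeating this sequence leads to θ²J, θ³J, and eventually back to J. This contradicts loop-freedom.

**Case 2.** These distances are unbounded. One move increases a distance by at most 2d. If two entries are at a large distance L, then the entries from which they descend were at distance at least L/2 during the preceding ⌊L/4d⌋ steps. We thus obtain segments of the run, with lengths tending to infinity, throughout which two entries of one copy are separated by a distance tending to infinity.

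Pass to a subsequence of segments whose first configurations have a limit, and whose i-th move is eventually constant for every i. These moves form an infinite run from the limit, which is loop-free.

Each configuration of the new run occupies at least m+1 copies. Indeed, entries in different copies remain in different copies in the limit, and the two distant entries are separated as well. A tail of this run contradicts the maximality of m.

*Conclusion.* If the lemma were false, there would be terminating configurations on quotients Gₙ, with n → ∞, that admit longer and longer runs. Pass to a subsequence that has a limit and whose i-th move is eventually constant for every i. The limit is loop-free and has an infinite run, which is impossible. ∎

**Proof of Theorem 5.** We show by induction on the rank h that there is a radius bₕ with the following property. For all large n, every instance of rank at most h that holds on Gₙ demands only cells of objects within bₕ field steps of its arguments.

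Consider the body of such an instance. Each function that it calls has a precondition of lower rank, which holds by (F2). By (F2) and the induction hypothesis, the call reads only cells within a bounded distance of its own arguments. At the lowest rank there are no calls.

Expressions have bounded size. So there is a constant d such that every object handled in the body, including inside its function calls, has the form uᵢw. Here uᵢ is an argument of the instance and w is a word of length at most d.

The evaluation of the body is therefore determined by three pieces of information:

- the predicate;
- its scalar arguments, and which reference arguments are `null`;
- the equations among the terms uᵢw with w of length at most d.

Take the first two as the name of a local system. There are finitely many names, because scalars are finite and amounts do not affect control flow. For each pattern of equations realized by an instance that holds, add one move for each predicate instance reached in its body, guarded by that pattern.

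From an instance that holds, the runs of this system are the branches of its finite unfolding. Its configuration is thus terminating. By Lemma 4, for large n the unfolding has depth at most B. We may take bₕ = (B+1)d.

In particular, whenever the top-level formula holds on Gₙ for large n, it demands cells of a bounded number of objects. All |Gₙ| objects are reachable from x, and |Gₙ| → ∞. Hence the formula does not cover all heaps. ∎
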